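\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{Near-Optimal Parallel Maintenance\\ of Joins under Batch Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to keep a natural join up to date in the massively parallel computation (MPC) model. There are $p$ machines, the database has at most $m$ tuples, and insertions and deletions arrive in batches of size $\Delta\ge p^2$. For every join, we give a constant-round randomized algorithm that spends load $\tO(\Delta/p^{1/\psi})$ on each batch of any fixed update sequence, where $\psi$ is the fractional edge quasi-packing number. If $\Delta\le m^{1-\epsilon}$ and $m$ exceeds a suitable power of $p$, this is optimal up to a polylogarithmic factor. The lower bound is unconditional, and it allows amortization, coded messages, unlimited storage, and polynomially many rounds. Since $\psi$ also governs static evaluation in one round, the polynomial saving that extra rounds bring to static joins is entirely lost under updates.

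When only an aggregate such as the result size is maintained, our algorithm replaces $\psi$ by a new parameter $\psi_c\le\psi$, the \emph{connected quasi-packing number}. In the same range of parameters, this exponent is optimal for every join among monotone algorithms, which include all semiring algorithms.
\end{abstract}

\section{Introduction}

The main lesson of research on massively parallel joins is that a few rounds of communication are much more powerful than one. Ketsman, Suciu, and Tao \cite{kst22} established this for joins on binary relations by lowering the load from the one-round optimum $m/p^{1/\psi}$ to the multi-round optimum $m/p^{1/\rho}$. For the $k$-clique, $\psi=k-1$ and $\rho=k/2$.

These results assume that the input never changes. A distributed database, however, typically receives updates in batches much smaller than the data already stored, and one wants to pay for the batch rather than for the database. Can a batch of $\Delta$ updates be absorbed with load $\Delta/p^{1/\rho}$? We show that in general it cannot, and we find the correct exponent for every join, of any arity.

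\subsection{Problem Definition}\label{sec:def}

\head{Joins.} A \emph{tuple} $\bm u$ over a set $U$ of attributes gives a value to each attribute of $U$. Its projection on $U'\subseteq U$ is $\bm u[U']$. A join is specified by a hypergraph $\G=(\V,\E)$ whose vertices are attributes and whose edges are non-empty sets covering $\V$. Each edge $e$ has a relation $R_e$, a set of tuples over $e$. The \emph{result} consists of the tuples $\bm u$ over $\V$ with $\bm u[e]\in R_e$ for all $e$. We treat $\G$ as a constant and write $k=|\V|$.

Input tuples may carry \emph{annotations} from a commutative semiring. If $w_e(\bm v)$ is the annotation of $\bm v\in R_e$, the \emph{aggregate} of the join is $\bigoplus_{\bm u}\bigotimes_{e}w_e(\bm u[e])$, where $\bm u$ ranges over the result. Examples are the size of the result, its non-emptiness, and the minimum weight of a result tuple.

\head{Updates.} The relations start empty and never hold more than $m$ tuples in total. A \emph{batch} inserts or deletes at most $\Delta$ distinct tuples. We assume throughout that $p\ge2$ and $p^2\le\Delta\le m$.

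\head{Computation Model.} A word has $\Theta(\log m)$ bits, and we charge one word for a value or an annotation. Each batch is delivered evenly to the $p$ machines. They then perform a fixed number (at most $m$) of rounds, each consisting of local computation, which is free, followed by an exchange of messages. Machines keep their storage between batches. The \emph{load} of a batch is the largest number of words that one machine receives while the batch is delivered and processed. We consider two tasks, each to be completed before the next batch arrives.
\begin{itemize}
\item \emph{Join maintenance.} Every machine derives a set of tuples from its own storage, and the union of these sets is the current result. As in the static problem, the derived tuples are not charged for.
\item \emph{Aggregate maintenance.} Machine 1 holds the current aggregate.
\end{itemize}
The machines share random hash functions, and the update sequence does not depend on them. ``With high probability'' means with probability at least $1-m^{-c}$ for any desired constant $c$. The notation $\tO$ suppresses a factor polylogarithmic in $m$.

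\subsection{Previous Results}

For static joins in one round, Koutris, Beame, and Suciu \cite{kbs16}, building on \cite{au11,bks17}, showed that the optimal load is $m/p^{1/\psi}$ up to polylogarithmic factors, given suitable statistics. They also proved a multi-round lower bound of $m/p^{1/\rho}$, where $\rho$ is the fractional edge covering number. That bound is attained for binary relations \cite{kst22} and for acyclic joins \cite{h21}. For arbitrary joins, Frisk, Fan, and Koutris \cite{ffk26} achieve $\tO(m/p^{1/\kappa})$ for a parameter with $\rho\le\kappa\le\psi$. Hu and Yi \cite{hy20} studied static aggregates of tree-shaped joins in the semiring model.

Under updates, rerunning a static algorithm costs a load proportional to $m$. Giving every relation its own dimension in a grid of machines, as in \cite{au11}, handles a batch with load $\tO(\Delta/p^{1/|\E|})$. Distributed methods for online joins and view maintenance appear in \cite{eevk14,ndk16,amsj18,qpy19}. The closest is \cite{qpy19}, which tracks frequent values in a stream and migrates data as they change. To our knowledge, none of these works gives a per-batch bound for arbitrary joins together with a matching lower bound.

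In the sequential model, tight update times are known for special queries, such as the q-hierarchical ones \cite{bks17b} and triangle counting \cite{knnoz19}, and the non-trivial lower bounds rest on conjectures. The general case is open; see \cite{acdko26}.

\subsection{Our Contributions}

The parameters $\psi$ and $\psi_c$ are defined in Section~\ref{sec:hyp}. We prove the following for every join.
\begin{itemize}
\item The join can be maintained with load $\tO(\Delta/p^{1/\psi})$ and its aggregate with load $\tO(\Delta/p^{1/\psi_c})$, in at most five rounds per batch. The bounds hold for each batch with high probability, without amortization (Theorem~\ref{thm:upper}).
\item Every algorithm for join maintenance has amortized load $\Omega(\Delta/(p^{1/\psi}\log m))$ (Theorem~\ref{thm:lowjoin}).
\item Every \emph{monotone} algorithm for maintaining the count, or just non-emptiness, has worst-case load $\Omega(\Delta/(p^{1/\psi_c}\log^k m))$, even if there are no deletions (Theorem~\ref{thm:lowagg}).
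\end{itemize}
Both lower bounds assume $\Delta\le m^{1-\epsilon}$ and $m\ge p^c$, where $\epsilon>0$ is arbitrary and $c$ depends on $\epsilon$ and $\G$. Some gap between $\Delta$ and $m$ is necessary, since at $\Delta=m$ one can recompute from scratch.

A monotone algorithm may use the identities of the tuples in any way. It may not route by annotations, and each of its messages must be a non-decreasing real function of what the sender has received. Semiring algorithms, including ours, are monotone when used for counting or for non-emptiness.

\head{Overview of Our Techniques.} Consider the triangle join on attributes $\mathtt A,\mathtt B,\mathtt C$. Suppose that a large relation on $\{\mathtt B,\mathtt C\}$ is in place, and a batch gives one $\mathtt A$-value a list of $\mathtt B$-neighbors and a list of $\mathtt C$-neighbors. A static algorithm would use the lists to semi-join the large relation, but the budget of one batch does not pay for that. A machine that learns an $\alpha$ fraction of each list finds only an $\alpha^2$ fraction of the new triangles. Hence $\alpha\ge p^{-1/2}$, although $\rho=3/2$. The general lower bound changes each relation on its own time scale.

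The same example shows the difficulty for an algorithm. The stored data must already be arranged to suit a skew that appears only later. We cut the history into blocks of geometrically growing sizes and store each block in polylogarithmically many grids, one for each kind of skew that may occur. A result tuple is produced in the grid that suits all the current blocks at once. What the grids miss amounts to $\tO(p)$ tuples, which are broadcast.

For aggregates, fixing the frequent values may split the join into components that can be summed separately. This gives $\psi_c$. The hard part is to show that no precomputed view helps further. We order the relations so that every useful view depends on a recently inserted relation, and we use flags of subspaces to make every such view too large to communicate in the time left.

\subsection{An Application: Subgraphs of a Changing Graph}

Listing the occurrences of a pattern graph is a join whose hypergraph is the pattern. Conversely, a binary join is a $k$-partite instance of the listing problem. For a pattern on $k$ vertices, none of them isolated, we show that $\psi=k-\gamma$, where $\gamma$ is the domination number. In the range of parameters above, the optimal load for maintaining all occurrences is therefore
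\[
\Delta/p^{1/(k-\gamma)}
\]
up to polylogarithmic factors. The following table gives some examples.
\begin{center}
\begin{tabular}{l|c|c|c}
pattern & static join ($\rho$) & join maintenance ($\psi$) & aggregate maintenance ($\psi_c$)\\\hline
$k$-clique & $k/2$ & $k-1$ & $k-1$\\
$k$-cycle & $k/2$ & $k-\lceil k/3\rceil$ & $\lceil k/2\rceil$\\
$k$-vertex star & $k-1$ & $k-1$ & $1$
\end{tabular}
\end{center}

\subsection{Remarks}

Several ingredients are borrowed. The blocks follow the de-amortized logarithmic method \cite{bs80,ol81}. The gradual raising of shares in Section~\ref{sec:shares} and the counting argument of Lemma~\ref{lem:config} are adapted from \cite{ffk26}. Section~\ref{sec:lowjoin} combines the one-round argument of \cite{bks17} with time scales in the style of \cite{fs89}. Flags of subspaces are a standard high-dimensional expander, and our notion of near-independence is that of \cite{gll22}. Lemma~\ref{lem:finner} is an approximate form of Finner's inequality \cite{f92}. Section~\ref{sec:lowagg} uses Tseitin's parity constraints \cite{t68}, and it draws on the approximation and lifting methods for monotone circuits \cite{r85,hc99,ggks18}.

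\section{Hypergraphs and Quasi-Packing Numbers}\label{sec:hyp}

A \emph{fractional vertex cover} gives non-negative weights to the vertices so that every edge has weight at least 1. A \emph{fractional edge packing} gives non-negative weights to the edges so that the edges at any vertex weigh at most 1 in total. By duality, the minimum total weight of a cover equals the maximum total weight of a packing. We denote it by $\tau(\G)$.

For non-empty $S\subseteq\V$, the hypergraph $\G_S$ has vertex set $S$, and its edges are the non-empty sets $e\cap S$ with $e\in\E$. An edge contained in another edge is kept. Define
\[
\psi=\max_S\tau(\G_S),\qquad \psi_c=\max_{S:\ \G_S\text{ is connected}}\tau(\G_S).
\]
If $C$ is a connected component of $\G_S$, a minimum cover of $\G_S$ restricts to a minimum cover of $\G_C$. It therefore puts weight at most $\psi_c$ on $C$.

We call $\G$ \emph{hierarchical} if, for any two attributes, the sets of edges containing them are nested or disjoint.

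\begin{lem}
(1) If every edge has two attributes, then $\psi=k-\gamma$, where $\gamma$ is the domination number of $\G$. (2) If $\G$ is hierarchical, then $\psi_c=1$; otherwise $\psi_c\ge2$.
\end{lem}
\begin{proof}
(1) If $\V\setminus S$ is dominating, every singleton of $S$ is an edge of $\G_S$. Hence $\psi\ge k-\gamma$.

Conversely, given $S$, let $I$ consist of the vertices of $S$ with no neighbor outside $S$. Let $I_1$ consist of those vertices of $I$ that have a neighbor in $I$. Weight 1 on $S\setminus I$ and weight $1/2$ on $I_1$ cover $\G_S$. The graph on $I_1$ has no isolated vertex, so the smaller side of a 2-colored spanning forest dominates it. Together with $\V\setminus S$ and $I\setminus I_1$, this side dominates $\G$. Thus $k-\gamma\ge|S\setminus I|+|I_1|/2\ge\tau(\G_S)$.

(2) If $\G$ is hierarchical and $\G_S$ is connected, an attribute of $S$ with a maximal set of edges lies in every edge of $\G_S$. If $X,Y$ violate the hierarchy, then $\G_{\{X,Y\}}$ has the edges $\{X\},\{Y\},\{X,Y\}$.
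\end{proof}

\section{Fundamental Hashing Bounds}

We use the Chernoff bound in the following form.
\begin{quote}
$(*)$\quad If items of weight at most $y$ each and at most $qy$ in total are hashed to $q\le m$ bins, then with high probability every bin receives weight $O(y\log m)$.
\end{quote}
A \emph{grid} on a set $K$ of attributes has a positive integer \emph{share} $p_X$ for each $X\in K$, with $\prod_Xp_X\le p$. It hashes the values of each $X$ independently to $\{1,\dots,p_X\}$, and each of its points is a different machine. \emph{Shipping} a tuple over $e\subseteq K$ means sending it to all points that agree with its hashed values. The next lemma is essentially from \cite{bks17}.

\begin{lem}\label{lem:hash}
Let $R$ be a set of at most $m$ tuples over $e$. Suppose that, for every $U\subseteq e$, each tuple over $U$ is the projection of at most $M\prod_{X\in e\setminus U}p_X$ tuples of $R$. With high probability, shipping $R$ gives each machine $\tO(M)$ tuples.
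\end{lem}
\begin{proof}
Hash one attribute $X$ first. Fix $U\subseteq e\setminus\{X\}$ and a projection $\bm v$ of $R$ on $U$. Weigh each value of $X$ by the number of tuples that have this value and extend $\bm v$. Apply $(*)$ with $q=p_X$ and $y=M\prod_{Y\in e\setminus(U\cup\{X\})}p_Y$. By a union bound, each of the $p_X$ parts of $R$ satisfies the hypothesis for the attributes not yet hashed, with $O(M\log m)$ in place of $M$. Repeat for those attributes.
\end{proof}

\section{A Taxonomy of the Changing Join Result}

Let $\sigma=\psi$ for join maintenance and $\sigma=\psi_c$ for aggregate maintenance. Put $P=\lfloor\log_2p\rfloor$ and $J=\lceil\log_2(m/\Delta)\rceil$. Time $t$ refers to the $t$-th batch.

\subsection{Blocks and Profiles}

\head{Blocks.} For every \emph{level} $j\in\{0,\dots,J\}$ and every multiple $b$ of $2^j$, there is a \emph{block} that ends at time $b$.
\begin{itemize}
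\item If $j<J$, the block has one \emph{entry} for each input tuple updated during $(b-2^j,b]$.
\item If $j=J$, it has one entry for each input tuple present at time $b$.
\end{itemize}
An entry names the relation and the tuple, and records the tuple's \emph{state} at time $b$: absent, or present with a given annotation. Blocks with $b\le0$ are empty. A block $B$ of level $j$ has at most $N_B:=2^j\Delta$ entries, and also at most $m$. It will be shipped during times $b,\dots,b+2^j-1$.

At time $t$, the last block of level $j$ whose shipping is complete ends at
\[
b_j=2^j\big(\lfloor (t+1)/2^j\rfloor-1\big).
\]
We have $b_0=t$ and $b_j-b_{j+1}\in\{2^j,2^{j+1}\}$. The \emph{active} blocks are the level-$J$ block ending at $b_J$ and, for each $j<J$, the one or two level-$j$ blocks covering $(b_{j+1},b_j]$. There are $O(\log m)$ of them. The current state of an input tuple is the one recorded in the latest active block that mentions it. If no active block does, the tuple is absent.

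\head{Profiles.} A \emph{face} is a non-empty subset of an edge, and a \emph{key} is a tuple over a face. For a key $\bm w$ over $U$, let $\deg_B(\bm w)$ be the number of entries of $B$ whose relation has all the attributes of $U$ and whose tuple extends $\bm w$. The \emph{histogram} of $B$ lists the keys with $\deg_B(\bm w)>N_B/2^P$, along with their degrees. It has size $O(p)$.

The \emph{rank} of $\bm w$ is the largest integer $r\le P$ such that $\deg_B(\bm w)\le N_B/2^r$ for all active $B$. A \emph{profile} is any function from the faces to $\{0,\dots,P\}$, so there are $\tO(1)$ profiles. The profile of a tuple $\bm u$ over $\V$ maps $U$ to the rank of $\bm u[U]$. This is defined whether or not $\bm u$ is in the result. The active histograms determine all ranks and hence the profile of every tuple.

\subsection{Choosing the Shares}\label{sec:shares}

Fix a profile $r$. We define $s:\V\to\mathbb R_{\ge0}$ by a continuous process of duration $P/\sigma$, starting from $s=0$. Write $s(U)=\sum_{X\in U}s(X)$. A face $U$ is \emph{saturated} if $s(U)=r(U)<P$, and an attribute is \emph{frozen} if it lies in a saturated face. While the set $S$ of unfrozen attributes is non-empty, we raise $s$ on $S$ at the rates given by a minimum cover of $\G_S$. Frozen attributes stay frozen, so the rates change at most $k$ times.

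From now on $s$ is the final function and $\HH$ is the final set of frozen attributes. Both depend on $r$ only, and not on the data. For each $Y\in\HH$, fix a face $U_Y\ni Y$ that is saturated at the moment $Y$ freezes.

For join maintenance, the only \emph{piece} is $\V$. For aggregate maintenance, the pieces are
\begin{itemize}
\item the edges contained in $\HH$, and
\item the sets $C\cup\partial C$, where $C$ is a component of $\G_{\V\setminus\HH}$ and $\partial C$ consists of the attributes of $\HH$ that share an edge with $C$.
\end{itemize}
Every edge lies in a piece. For a piece $K$, put $K^+=K\cup\bigcup_{Y\in K\cap\HH}U_Y$.

\head{\emph{Example.}} For the triangle, $\sigma=2$. Let $r(\{\mathtt A\})=P/8$, and let all other faces have rank $P$. The three attributes rise at rate $1/2$ until $\mathtt A$ freezes at time $P/4$. After that, $\mathtt B$ and $\mathtt C$ rise at rate 1. We end with $s=(P/8,3P/8,3P/8)$ and $\HH=\{\mathtt A\}$.

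\begin{lem}\label{lem:shares}
(a) $s(K^+)\le P$ for every piece $K$. (b) $s(U)\le r(U)$ for every face $U$. (c) $s(e)\ge P/\sigma$ for every edge $e\not\subseteq\HH$.
\end{lem}
\begin{proof}
(a) For join maintenance, $s(\V)$ grows at rate at most $\psi$.

For aggregate maintenance, we claim that at every moment the unfrozen attributes of $K^+$ lie in one component of $\G_S$. This holds for those of $K$. Indeed, either $K$ is an edge, or $K=C\cup\partial C$, where $C$ is connected, never freezes, and is adjacent to all of $\partial C$. Next, if an attribute of $U_Y$ is unfrozen, then $Y$ is unfrozen as well, and the two share an edge. This proves the claim, so $s(K^+)$ grows at rate at most $\psi_c$.

(b) If $r(U)<P$, then $s(U)$ stops growing when it reaches $r(U)$. If $r(U)=P$, use (a).

(c) Such an edge meets $S$ throughout, so $s(e)$ always grows at rate at least 1.
\end{proof}

\subsection{Counting the Configurations}

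A \emph{configuration} of $r$ over $U\subseteq\HH$ is the projection on $U$ of a tuple over $\V$ whose current profile is $r$.

\begin{lem}\label{lem:config}
For every piece $K$, there are $\tO(p/2^{s(K\setminus\HH)})$ configurations over $K\cap\HH$. In particular, there are $\tO(p)$ configurations over each edge $e\subseteq\HH$.
\end{lem}
\begin{proof}
Reveal a tuple of profile $r$ on the faces $U_Y$, for $Y\in K\cap\HH$, one face at a time. Let $U$ be the next face and $U'\subseteq U$ its part already revealed.

By Lemma~\ref{lem:shares}(b), every active block $B$ has at most $N_B2^{-s(U')}$ entries extending the values on $U'$. The key on $U$ has rank $s(U)<P$, so its degree exceeds $N_B2^{-s(U)-1}$ in some active $B$. Distinct keys over $U$ are supported by distinct entries. Hence there are $O(2^{s(U\setminus U')}\log m)$ choices for this key.

The product over all the faces is $\tO(2^{s(K^+\cap\HH)})$. Since $K^+\setminus\HH=K\setminus\HH$, Lemma~\ref{lem:shares}(a) completes the proof.
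\end{proof}

\section{An MPC Maintenance Algorithm}

For every profile $r$ and each of its pieces $K$, set up a permanent grid on $K$ with shares $p_X=\lfloor2^{s(X)}\rfloor$. By Lemma~\ref{lem:shares}(a), it needs at most $p$ machines. All $\tO(1)$ grids use the same $p$ machines. Two further independent hash functions assign a \emph{home} machine to every input tuple and to every key. At each level, the next block to end is called \emph{open}. A batch is processed in the following steps, each taking one round.

\head{Step 1.} Send each update to the home of its tuple. The homes record the current states and bring their parts of the open blocks up to date. The load is $\tO(\Delta/p)$ by $(*)$.

\head{Step 2.} For each open block and each key, a machine whose contribution to the key's degree has changed sends the net change to the key's home. There are $\tO(\Delta)$ such messages, and at most $p$ per key and level. By $(*)$, the load is $\tO(\Delta/p+p)$.

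\head{Step 3.} The homes of the keys broadcast the histogram of every block that ends now. The load is $\tO(p)$.

\head{Step 4.} Consider a profile $r$, a piece $K$, and a block $B$. An entry of $B$ for a tuple $\bm v$ of $R_e$ is \emph{admitted} to the grid of $(r,K)$ if $e\subseteq K$, $e\not\subseteq\HH$, and
\begin{equation}\label{eq:admit}
\deg_B(\bm v[U])\le N_B2^{-s(U)}\quad\text{for every face }U\subseteq e.
\end{equation}
As $s(U)\le P$, this can be decided from the histogram of $B$. It does not depend on any other block.

The admitted entries are shipped. Apply Lemma~\ref{lem:hash} with $M=2^kN_B2^{-s(e)}$. By Lemma~\ref{lem:shares}(c), a machine is due to receive $\tO(N_B/p^{1/\sigma})$ entries of $B$. If $B$ has level $j$, every sender spreads what it owes to each receiver evenly over the $2^j$ shipping times. Rounding costs one entry per sender. One block per level is in transit, so the load is $\tO(\Delta/p^{1/\sigma}+p)$.

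In the same round, for every profile $r$ and edge $e\subseteq\HH$, the homes broadcast those current tuples of $R_e$ that are configurations of $r$, with their annotations. By Lemma~\ref{lem:config}, the load is $\tO(p)$.

\medskip
Say that a tuple $\bm v$ over an edge $e$ \emph{fits} $r$ if $\bm v[U]$ has rank $r(U)$ for every face $U\subseteq e$.

\begin{lem}\label{lem:know}
Let $K$ be a piece of $r$, let $e\subseteq K$ with $e\not\subseteq\HH$, and let $\bm v$ be a tuple over $e$ that fits $r$. After Step 4, every point of the grid of $(r,K)$ that agrees with the hashed values of $\bm v$ can determine the current state of $\bm v$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:shares}(b), condition \eqref{eq:admit} holds in every active block. The shipping of these blocks is complete. The machine therefore has all their entries for $\bm v$, and it knows this from the histograms.
\end{proof}

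This completes join maintenance. Let the \emph{owner} of a tuple $\bm u$ over $\V$ be the point to which $\bm u$ hashes in the grid of its current profile. The owner knows the state of $\bm u[e]$ by Lemma~\ref{lem:know} if $e\not\subseteq\HH$, and from the broadcast otherwise. Each machine derives exactly the result tuples that it owns.

\head{Step 5 (aggregates only).} Fix a profile $r$. Let $w^r_e(\bm v)$ be the annotation of $\bm v$ if $\bm v\in R_e$ and $\bm v$ fits $r$, and zero otherwise. For a component $C$ of $\G_{\V\setminus\HH}$ and a configuration $\bm\eta'$ over $\partial C$, define
\[
\Phi_C(\bm\eta')=\bigoplus_{\bm v\text{ over }C}\ \bigotimes_{e:\,e\cap C\ne\emptyset}w_e^r\big((\bm\eta',\bm v)[e]\big).
\]
A tuple has profile $r$ exactly when its projections on all the edges fit $r$. By distributivity, the result tuples of profile $r$ contribute
\begin{equation}\label{eq:agg}
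\bigoplus_{\bm\eta}\Big(\bigotimes_{e\subseteq\HH}w^r_e(\bm\eta[e])\ \otimes\ \bigotimes_C\Phi_C(\bm\eta[\partial C])\Big)
\end{equation}
to the aggregate, where $\bm\eta$ ranges over the configurations over $\HH$.

By Lemma~\ref{lem:know}, each term of $\Phi_C(\bm\eta')$ can be evaluated at the point to which $(\bm\eta',\bm v)$ hashes in the grid on $C\cup\partial C$. At most $2^{s(C)}$ points agree with a given $\bm\eta'$, and each sends its partial sum to machine 1. By Lemma~\ref{lem:config}, this is $\tO(p)$ words in total. Machine 1 evaluates \eqref{eq:agg} and sums over all profiles.

\medskip
Machines discard every block that is neither open, in transit, nor active. This leaves $O(1)$ blocks per level. Since $p\le\Delta/p$, we have proved the following.

\begin{thm}\label{thm:upper}
Let $p^2\le\Delta\le m$. Every join can be maintained in four rounds per batch with load $\tO(\Delta/p^{1/\psi})$ and storage $\tO(m/p^{1/\psi})$ per machine. Its aggregate over any commutative semiring can be maintained in five rounds with the same bounds, with $\psi_c$ in place of $\psi$. The answers are always correct. On any fixed update sequence, the bounds hold at each batch with high probability.
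\end{thm}

\section{Nearly Independent Attributes with Prescribed Sizes}

Our hard instances must look like cartesian products to a machine that holds a $1/p^{O(1)}$ fraction of them. At the same time, their projections must have sizes that no cartesian product has.

The \emph{correlation} of two random variables $A,A'$ is the least $\theta$ such that
\[
\mathrm{Var}\big(\Ex[\varphi(A)\mid A']\big)\le\theta^2\,\mathrm{Var}(\varphi(A))
\]
for all real functions $\varphi$. It is the second singular value of the conditional expectation operator, and so it is symmetric. If several independent pairs are combined coordinatewise, the correlation is the largest of their correlations \cite{w75}.

A random tuple $\bm z$ over $\V$ is \emph{$\theta$-product} if, conditioned on any value of any projection $\bm z[U]$, any two distinct attributes outside $U$ have correlation at most $\theta$. We write $T_U$ for the support of $\bm z[U]$.

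\begin{lem}\label{lem:finner}
Let $\bm z$ be $\theta$-product, and let the sets $A_e$ satisfy $\Pr[\bm z[e]\in A_e]\le\alpha$ for all $e\in\E$. Then
\[
\Pr[\bm z[e]\in A_e\text{ for all }e]=O\big(\alpha^{\tau(\G)}+\sqrt\theta\big).
\]
\end{lem}
\begin{proof}
Let $W$ be a maximum packing and let $\varphi_e$ be the indicator of $A_e$. The probability is at most $\Ex\prod_e\varphi_e^{W(e)}$, where $0^0=1$. We eliminate the attributes one at a time.

Suppose that $S$ remains and that each $\varphi_e$ is a $[0,1]$-valued function of $\bm z[e\cap S]$. Take $X\in S$ and put $S'=S\setminus\{X\}$. Set $\varphi'_e=\varphi_e$ if $X\notin e$, and otherwise set
\[
\varphi'_e=\min\big\{1,\ \Ex[\varphi_e\mid\bm z[e\cap S']]+\sqrt\theta\big\}.
\]
For $e\ni X$, revealing the attributes of $S\setminus e$ one by one gives a martingale from $\Ex[\varphi_e\mid\bm z[e\cap S']]$ to $\Ex[\varphi_e\mid\bm z[S']]$. Each increment has second moment at most $\theta^2$. By Chebyshev's inequality, $\Ex[\varphi_e\mid\bm z[S']]\le\varphi'_e$ except with probability $k\theta$. Since $\sum_{e\ni X}W(e)\le1$, H\"older's inequality conditioned on $\bm z[S']$ gives
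\[
\Ex\prod_e\varphi_e^{W(e)}\le\Ex\prod_e(\varphi'_e)^{W(e)}+k|\E|\theta.
\]
After $k$ steps, every function is a constant of at most $\alpha+k\sqrt\theta$. The lemma follows because $\tau(\G)\ge1$.
\end{proof}

\begin{lem}\label{lem:sub}
A uniformly random nested pair of proper non-zero subspaces of $\mathbb F_q^n$, of given dimensions $a<b$, has correlation at most $1/\sqrt{q-1}$.
\end{lem}
\begin{proof}
The smaller subspace can be drawn through an intermediate one of dimension $b-1$, so we may assume $a=b-1$. Let $\mu_j$ be the squared correlation for dimensions $(j-1,j)$. Then $\mu_1=0$.

On the $j$-dimensional subspaces, the walk that goes down one dimension and back up has second eigenvalue $\mu_j$. The walk that goes up and back down has second eigenvalue $\mu_{j+1}$. Both are lazy versions of one walk, which moves to a uniformly random $j$-dimensional subspace meeting the current one in dimension $j-1$. Let $\lambda$ be the spectral gap of that walk. Then $1-\mu_j\le\lambda$.

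The up-and-down walk stays put with probability $(q-1)/(q^{j+1}-1)\le q^{-j}$, so $1-\mu_{j+1}\ge(1-q^{-j})\lambda$. Hence $\mu_{j+1}\le\mu_j+q^{-j}$, and $\mu_b\le1/(q-1)$.
\end{proof}

\begin{lem}\label{lem:flag}
Let $\mathcal F$ be a family of subsets of $\V$ with weights $y_f>0$, and let $\xi>0$. There is $\delta>0$ such that, for all large $m$, some $m^{-2\delta}$-product tuple $\bm z$ has the following property. For every $U$, the projection $\bm z[U]$ is uniform on $T_U$, and
\[
\Big|\log_m|T_U|-\sum_{f\in\mathcal F:\ U\not\subseteq f}y_f\Big|\le\xi.
\]
\end{lem}
\begin{proof}
Number the attributes $1,\dots,k$, and let $D>k$ be a large constant. A \emph{flag} is a chain $F_1\subset\dots\subset F_k$ of subspaces of $\mathbb F_q^{2D}$ with $\dim F_i=D+i$. Draw one uniformly.

For $U\ne\emptyset$, the subchain $(F_i)_{i\in U}$ is uniform on its support. Let $n_0,n_1,\dots$ be its successive dimension gaps from $0$ to $2D$. The size of the support is a $q$-multinomial coefficient, which is $\Theta(q^d)$ with $d=(4D^2-\sum_an_a^2)/2$. A single subspace already gives $d\ge D^2-k^2$. The first gap is at least $D$ and the last is at least $D-k$, which gives $d\le D^2+kD$.

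Now condition on any subchain. Two further subspaces are independent if a conditioned subspace lies between them. Otherwise they form a uniform nested pair in a quotient space. By Lemma~\ref{lem:sub}, the flag is $(q-1)^{-1/2}$-product.

For each $f\in\mathcal F$, take a prime $q_f\in[m^{y_f/D^2},2m^{y_f/D^2}]$ and an independent flag $F^f$ over $\mathbb F_{q_f}$. Define $\bm z(i)=(F_i^f)_{f\not\ni i}$. The flags remain independent after conditioning on $\bm z[U]$, so $\bm z$ is $\max_f(q_f-1)^{-1/2}$-product. The flag $F^f$ contributes nothing to $\log_m|T_U|$ if $U\subseteq f$. Otherwise it contributes $y_f(1\pm k/D)+O(1/\log m)$.
\end{proof}

\head{Passing to $\G_S$.} Both lower bounds take $\bm z$ over a set $S\subseteq\V$ and give every attribute outside $S$ one constant value. For each edge of $\G_S$, we choose one relation that induces it, and this relation holds the hard data. Every other relation $R_e$ is filled with all of $T_{e\cap S}$ at the start, with annotations 1, and never changes. The task then becomes the same task for $\G_S$. We may thus argue about $\G_S$ directly. We also rename the values so that different attributes have disjoint domains.

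\section{A Lower Bound for Maintaining the Join}\label{sec:lowjoin}

\begin{thm}\label{thm:lowjoin}
For every $\G$ and $\epsilon\in(0,1)$ there is a constant $c$ such that the following holds when $m\ge p^c$ and $p^2\le\Delta\le m^{1-\epsilon}$. Consider any join maintenance algorithm that is correct after each given batch with probability at least $2/3$. On some update sequence, its expected load averaged over the batches is
\[
\Omega\big(\Delta/(p^{1/\psi}\log m)\big).
\]
Moreover, on some sequence without deletions, at least one batch has this expected load.
\end{thm}

\begin{proof}
Pass to a hypergraph $\G_S$ with $\tau(\G_S)=\psi$. Apply Lemma~\ref{lem:flag} with $\mathcal F=\{\emptyset\}$, $y_\emptyset=1-\epsilon/2$, and $\xi=\epsilon/4$. List the edges as $e_1,\dots,e_h$ so that the sizes $N_j=|T_{e_j}|$ are non-decreasing. They lie between $m^{1-\epsilon}\ge\Delta$ and $m^{1-\epsilon/4}$. Let $n_j$ be the power of two in $[N_j/\Delta,2N_j/\Delta)$.

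\head{The update sequence.} \emph{Refreshing} $e_j$ takes $2n_j$ batches. The first half deletes the content of its relation, and the second half inserts a fresh uniformly random subset of $T_{e_j}$. The sequence has stages $a=0,\dots,n_h/n_1-1$. Stage $a$ refreshes, in decreasing order of $j$, every $e_j$ for which $n_j/n_1$ divides $a$. Including the initial filling, there are $O(n_h)$ batches.

Let $L$ be the expected average load on this random sequence. We have $L=\Omega(1)$ because deliveries count. Let $\Lambda_j(a)$ be the total load from the start of the latest refresh of $e_j$ to the end of stage $a$. A batch is counted in $\Lambda_j(a)$ for at most $n_j/n_1$ values of $a$. The average of $\Ex\Lambda_j(a)$ over $a$ is therefore $O(n_jL)$. Fix $a$ with $\sum_j\Ex\Lambda_j(a)/n_j=O(L)$. By Markov's inequality, there is a constant $C$ such that with probability at least $0.9$,
\begin{equation}\label{eq:budget}
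\Lambda_j(a)\le Cn_jL\quad\text{for all }j.
\end{equation}

\head{What one machine can derive.} Let $O_i$ be the set of tuples of $T_S$ that machine $i$ derives at the end of stage $a$. Fix $j$, and condition on the algorithm's random bits and on all updates before the latest refresh of $e_j$. The relation $R_{e_j}$ is still a uniformly random subset of $T_{e_j}$.

The set $O_i$ is determined by the words that machine $i$ receives from then on, together with their senders and arrival times. Under \eqref{eq:budget}, it is therefore one of $2^{\ell_j}$ fixed sets, where $\ell_j=O(n_jL\log m)$. A fixed set whose projection on $e_j$ has more than $\ell_j+\log_2m$ tuples has that projection inside $R_{e_j}$ with probability at most $2^{-\ell_j}/m$.

Take a union bound over these sets and over $i$ and $j$. Except with probability $ph/m$, correctness and \eqref{eq:budget} imply that every projection of every $O_i$ on an edge $e_j$ has density at most $\alpha=O(L\log m/\Delta)$ in $T_{e_j}$. By Lemma~\ref{lem:finner}, each $O_i$ then has density $O(\alpha^\psi+m^{-\delta})$ in $T_S$.

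\head{What the machines must derive.} The density of the result in $T_S$ has expectation $2^{-h}$. Its variance is at most the probability that two independent copies of $\bm z$ agree on some edge, which is at most $h/N_1$. So the density is at least $2^{-h-1}$ with probability $1-o(1)$.

All these events occur together with positive probability. Hence $p\cdot O(\alpha^\psi+m^{-\delta})\ge2^{-h-1}$. For large $c$ the term $pm^{-\delta}$ is negligible, so $\alpha=\Omega(p^{-1/\psi})$. This proves the first claim.

For the second claim, use stage $0$ alone, which deletes nothing. If every batch has expected load at most $L$, then $\Ex\Lambda_j(0)\le\sum_{l\le j}2n_lL=O(n_jL)$. The rest of the argument is unchanged.
\end{proof}

\section{A Lower Bound for Maintaining an Aggregate}\label{sec:lowagg}

An aggregate is a single word, so the preceding argument does not apply to it. We restrict the algorithms instead.

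A \emph{schedule} is a sequence of batches of insertions whose annotations are left open. Each annotation will be 0 or 1. An algorithm is \emph{monotone} if, once the schedule and the random bits are fixed,
\begin{itemize}
\item the number of messages between any two machines in any round does not depend on the annotations, and
\item every message, and the answer, is a real number that is a non-decreasing function of the annotations and messages received so far by the machine producing it.
\end{itemize}
Each real number counts as one word, whatever its precision. The algorithm may know the whole schedule in advance. It \emph{decides correctly} if its last answer is positive exactly when some result tuple has all its annotations equal to 1.

\begin{thm}\label{thm:lowagg}
For every $\G$ and $\epsilon\in(0,1)$ there is a constant $c$ such that, when $m\ge p^c$ and $p^2\le\Delta\le m^{1-\epsilon}$, some schedule has the following property. Suppose that, for every choice of annotations, a monotone algorithm has probability at least $2/3$ of deciding correctly with load at most $L$ on every batch. Then
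\[
L=\Omega\big(\Delta/(p^{1/\psi_c}\log^km)\big).
\]
\end{thm}

The rest of this section proves the theorem. If $\psi_c=1$, delivering a batch already costs $\Delta/p$. So assume $\psi_c>1$ and $L\le\Delta$. Choose a smallest $S$ such that $\G_S$ is connected and $\tau(\G_S)=\psi_c$, and write $\G=(\V,\E)$ for $\G_S$ from now on. It has $h\ge3$ edges, because a connected hypergraph with fewer edges has $\tau=1$.

\subsection{Ordering the Relations}

\begin{lem}\label{lem:irr}
Let $\mathcal F$ be a non-empty proper subset of $\E$. Suppose that every edge of $\mathcal F$ contains $U$, and that the other edges meet $\bigcup\mathcal F$ only inside $U$. Then $\mathcal F=\{U\}$. In particular, every attribute lies in at least two edges.
\end{lem}
\begin{proof}
By connectivity, $U\ne\emptyset$. Removing the attributes of $\bigcup\mathcal F\setminus U$ leaves a connected hypergraph with edge set $(\E\setminus\mathcal F)\cup\{U\}$. Every cover of it also covers $\G$. By the minimality of $S$, no attribute was removed, so $\mathcal F=\{U\}$. For the last claim, take $\mathcal F=\{e\}$ and let $U$ consist of the attributes that $e$ shares with other edges.
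\end{proof}

Two edges are \emph{linked outside $U$} if they are the ends of a sequence of edges in which consecutive members are distinct and share an attribute not in $U$. Every edge is linked to itself.

\begin{lem}\label{lem:order}
The edges can be listed as $e_1,\dots,e_h$ so that
\begin{enumerate}
\item[(a)] all edges other than $e_1$ are linked to each other outside $e_1$;
\item[(b)] for $2\le j<l$, the edge $e_l$ is linked outside $e_j$ to one of $e_1,\dots,e_{j-1}$.
\end{enumerate}
\end{lem}
\begin{proof}
We claim that, for every non-empty $\mathcal P\subsetneq\E$, some $e\notin\mathcal P$ has every other edge linked to a member of $\mathcal P$ outside $e$. Applying this to any one-element $\mathcal P$ gives $e_1$. Applying it to $\{e_1,\dots,e_{j-1}\}$ then gives $e_j$.

For $e\notin\mathcal P$, let $C(e)$ be the set of attributes outside $e$ that belong to an edge linked to $\mathcal P$ outside $e$. An edge not in $\mathcal P$ is so linked exactly when it meets $C(e)$. Choose $e$ with $C(e)$ maximal. Let $\mathcal F$ consist of the edges not in $\mathcal P$ that miss $C(e)$. Note that $e\in\mathcal F$.

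Take $f\in\mathcal F$. The sequences that link edges to $\mathcal P$ outside $e$ pass only through attributes of $C(e)$, so they also link these edges outside $f$. Hence $C(f)\supseteq C(e)$, and equality holds by maximality. It follows that every edge of $\E\setminus\mathcal F$ lies in $C(e)\cup f$.

Thus every $f\in\mathcal F$ contains $U=\bigcup(\E\setminus\mathcal F)\setminus C(e)$, and the other edges meet $\bigcup\mathcal F$ only inside $U$. Lemma~\ref{lem:irr} gives $\mathcal F=\{e\}$, which is the claim.
\end{proof}

Since $h\ge3$, the lemma implies that $e_l\not\subseteq e_j$ for $l>j$, and that $e_1\not\subseteq e_2$. By (b), property (a) also holds with $e_2$ in place of $e_1$.

\subsection{The Schedule}

\begin{lem}\label{lem:sizes}
For some $\delta>0$ and all large $m$, there is an $m^{-2\delta}$-product tuple $\bm z$ with uniform projections such that, with $N_j=|T_{e_j}|$,
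\begin{enumerate}
\item[(a)] $m^{1-\epsilon}\le|T_U|\le m^{1-\delta}$ for all $U\ne\emptyset$;
\item[(b)] $N_1$ and $N_2$ are within a factor of 2;
\item[(c)] if $j\ge2$ and $U$ is contained in none of $e_1,\dots,e_j$, then $|T_U|\ge m^\delta N_j$.
\end{enumerate}
\end{lem}
\begin{proof}
For numbers $x_1,\dots,x_h$, put $d(U)=\sum_{j:U\subseteq e_j}x_j$. Choose $x_h,\dots,x_1$ in this order so that $d(e_j)=3^{-j}$ for $j\ge2$ and $d(e_1)=3^{-2}$. By the non-containments just noted and $\sum_{l>j}3^{-l}<3^{-j}/2$, this is possible with $0<x_j\le d(e_j)$. Every set $U$ as in (c) has $d(U)\le d(e_j)/2$.

Apply Lemma~\ref{lem:flag} with weight $\epsilon x_j/4$ on $e_j$, and with a weight on $\emptyset$ that brings the total to $1-\epsilon/4$. For $U\ne\emptyset$, the number $\log_m|T_U|$ is then within $\xi$ of $1-\epsilon(1+d(U))/4$. For small $\xi$, this gives (a) and (c) with room to spare. Also, $N_1$ and $N_2$ are within a factor of $m^{2\xi}$.

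If $N_1<N_2$, append to an attribute of $e_1\setminus e_2$ an independent uniform coordinate with $\lceil N_2/N_1\rceil$ values. Act symmetrically if $N_2<N_1$. This gives (b), preserves the product property, and changes each $\log_m|T_U|$ by at most $3\xi$.
\end{proof}

The schedule consists of \emph{epochs} $h,h-1,\dots,2$, in this order. Epoch $j\ge3$ inserts $T_{e_j}$, and epoch 2 inserts both $T_{e_2}$ and $T_{e_1}$. Put $\alpha=L/\Delta$. Epoch $j$ has $O(N_j/\Delta)$ batches, so a machine receives $O(\alpha N_j)$ words during it. Messages sent during the initial filling are constants, and we ignore them.

\subsection{Positive and Negative Inputs}

For $\bm u\in T_\V$, the \emph{positive input} $D_{\bm u}$ has annotation 1 on the tuples $\bm u[e]$ and 0 on the others. Its correct answer is positive.

A \emph{color} for an attribute $X$ is a bit vector, indexed by the edges containing $X$, with an even number of ones. A \emph{coloring} of $U$ gives a color to each attribute of $U$. It \emph{satisfies} an edge $e\subseteq U$ if the sum of the $e$-bits of the attributes of $e$ is odd for $e=e_1$ and even for $e\ne e_1$. Adding up all the bits shows that no coloring of $\V$ satisfies every edge.

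A \emph{labeling} $\chi$ gives a color to every value of every attribute, and thereby induces a coloring on each tuple. The \emph{negative input} $D_\chi$ has annotation 1 on $\bm v\in T_e$ exactly when the coloring of $\bm v$ satisfies $e$. Its correct answer is never positive.

A coloring of $U$ is \emph{legal for epoch $j$} unless $U$ is an edge inserted in epoch $j$ and the coloring violates it.

\begin{lem}\label{lem:extend}
Let $j\ge2$, let $U$ be contained in one of $e_1,\dots,e_j$, and let $a$ be a coloring of $U$ that is legal for epoch $j$. If $j\ge3$, put $\E'=\{e_j,\dots,e_h\}$. If $j=2$, put $\E'=\E\setminus\{f\}$ for any edge $f\ne U$. Then $a$ extends to a coloring of $\V$ that satisfies all of $\E'$.
\end{lem}
\begin{proof}
Let $U\subseteq e_i$ with $i\le j$. If $U\in\E'$, the non-containments show that $U$ is inserted in epoch $j$, so $a$ satisfies it. We claim that every other edge of $\E'$ is linked outside $U$ to an edge not in $\E'$.

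Suppose $j\ge3$. An edge $e_l\in\E'$ with $l\ne i$ has $l>i$. By Lemma~\ref{lem:order}, it is linked outside $e_i$ to one of $e_1,\dots,e_{i-1}$, or to $e_2$ if $i=1$. If $e_i\in\E'$ and $e_i\ne U$, an attribute of $e_i\setminus U$ lies in a second edge, and that edge is either outside $\E'$ or already dealt with.

Suppose $j=2$. All edges other than $e_i$ are linked to each other outside $e_i$. If $e_i\ne U$, an attribute of $e_i\setminus U$ links $e_i$ to them. So every edge other than $U$ is linked to $f$ outside $U$. This proves the claim.

Extend $a$ arbitrarily. For each violated edge of $\E'$, follow a linking sequence, and at each shared attribute flip the bits of the two consecutive edges. This keeps all colors valid and leaves $U$ untouched. It changes the parity only at the two ends of the sequence.
\end{proof}

\subsection{What a Message Can Say}

Fix the random bits so that every batch has load at most $L$. Treat the last answer as one more message $g^*$ of epoch 2. Write $g(D)$ for the value of a message $g$ on input $D$. There are $O(pm)=O(m^2)$ messages.

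A \emph{pattern} $\pi=(\bm v,a)$ consists of a tuple $\bm v\in T_U$ and a coloring $a$ of $U$, where $U$ may be empty. There are $O(m)$ patterns. A labeling \emph{matches} $\pi$ if it induces $a$ on $\bm v$. A uniformly random labeling does so with probability at least $1/\Gamma$, where the constant $\Gamma$ is the number of colorings of $\V$.

\head{Thresholds.} Let $\Lambda$ be the number of labelings, which is exponential in $m^{1-\epsilon}$ or larger. Process all pairs $(g,\pi)$, taking the messages in chronological order. Among the labelings that match $\pi$ and have not yet been removed, remove the $\lceil\Lambda/m^4\rceil$ with the smallest values of $g(D_\chi)$. Call this set $Z_{g,\pi}$, and let $\phi_g(\pi)$ be the largest of these values. In total an $O(1/m)$ fraction of the labelings is removed, so enough of them are always available. By construction:
\begin{itemize}
\item $g(D_\chi)\le\phi_g(\pi)$ for all $\chi\in Z_{g,\pi}$;
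\item $g(D_\chi)\ge\phi_g(\pi)$ if $\chi$ matches $\pi$ and remains after $(g,\pi)$ is processed.
\end{itemize}

\head{Traces.} For each $(g,\pi)$, take a maximal family of non-empty patterns that use disjoint sets of values and are matched by no member of $Z_{g,\pi}$. A random labeling matches these patterns independently. If there are $n$ of them, then $m^{-4}\le(1-1/\Gamma)^n$, so $n=O(\log m)$. Let $K_{g,\pi}$ be the set of their $O(\log m)$ values. By maximality, every pattern that avoids $K_{g,\pi}$ is matched by some member of $Z_{g,\pi}$.

Given $g$ and $\bm u\in T_\V$, start with $U=\emptyset$. As long as some $X\notin U$ has $\bm u(X)\in K_{g,(\bm u[U],a)}$ for some coloring $a$ of $U$, add the first such $X$ to $U$. Denote the final set by $U_g(\bm u)$, and call $\bm u[U_g(\bm u)]$ a \emph{trace} of $g$. Each step adds one of $O(\log m)$ values, so $g$ has only $O(\log^km)$ traces as $\bm u$ varies.

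At the end, the values of $\bm u$ outside $U=U_g(\bm u)$ avoid all the sets $K_{g,(\bm u[U],a)}$. Therefore:
\begin{quote}
$(\dagger)$\quad For every coloring $a'$ of $\V$, some labeling in $Z_{g,(\bm u[U],a'[U])}$ matches $(\bm u,a')$.
\end{quote}

\head{Footprints.} Let $M=O(\alpha N_2)$ bound the number of messages that a machine receives in epoch 2. Split the messages that each machine sends in epoch 2 into \emph{groups} of at most $M$. There are $O(p)$ groups in all.

Let $e$ be an edge inserted in epoch $j$. The \emph{footprint} $A_e$ of a group consists of the tuples of $T_e$ that are delivered to its machine, that are traces of messages its machine receives in epoch $j$, or, if $j=2$, that are traces of messages in the group. By Lemma~\ref{lem:sizes}(b), every footprint has density $O(\alpha\log^km)$ in $T_e$.

Call $\bm u\in T_\V$ \emph{typical} if
\begin{enumerate}
\item[(i)] for every $j$ and every message $g$ of epoch $j$, the set $U_g(\bm u)$ lies in one of $e_1,\dots,e_j$;
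\item[(ii)] every group has an edge $f$ with $\bm u[f]\notin A_f$;
\item[(iii)] $U_{g^*}(\bm u)=\emptyset$.
\end{enumerate}

\begin{lem}\label{lem:typical}
The tuple $\bm z$ is atypical with probability $O\big(p(\alpha\log^km)^{\psi_c}\big)+\tO(pm^{-\delta}+m^{\epsilon-1})$.
\end{lem}
\begin{proof}
The messages of epoch $j$ have $\tO(pN_j)$ traces. By Lemma~\ref{lem:sizes}(c), $\bm z$ extends a trace violating (i) with probability at most $m^{-\delta}/N_j$. For (ii), apply Lemma~\ref{lem:finner} to each group. For (iii), apply Lemma~\ref{lem:sizes}(a) to the non-empty traces of $g^*$.
\end{proof}

\begin{lem}\label{lem:transfer}
Let $\bm u$ be typical, let $g$ be a message of epoch $j$, and put $U=U_g(\bm u)$. For every coloring $a$ of $U$ that is legal for epoch $j$,
\[
\phi_g(\bm u[U],a)\ge g(D_{\bm u}).
\]
\end{lem}
\begin{proof}
We use induction in chronological order. If $j=2$, let $f$ be the edge that (ii) provides for the group of $g$. Then $f\ne U$: if $U$ is an edge, it is $e_1$ or $e_2$ by (i), and the trace $\bm u[U]$ lies in $A_U$.

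Define $\E'$ as in Lemma~\ref{lem:extend}, and extend $a$ to a coloring $a'$ satisfying $\E'$. By $(\dagger)$, choose $\chi\in Z_{g,(\bm u[U],a)}$ matching $(\bm u,a')$. We show that everything the sender of $g$ has received is at least as large on $D_\chi$ as on $D_{\bm u}$.

First take an annotation that equals 1 in $D_{\bm u}$. It belongs to a tuple $\bm u[e]$ already delivered to the sender. For $j\ge3$, the edge $e$ has already been inserted. For $j=2$, we have $\bm u[e]\in A_e$, so $e\ne f$. In both cases $e\in\E'$, and the annotation equals 1 in $D_\chi$ as well.

Next take a received message $g'$, of epoch $j'\ge j$, and put $U'=U_{g'}(\bm u)$. If $U'$ is an edge inserted in epoch $j'$, the same reasoning gives $U'\in\E'$. Hence $a'[U']$ is legal for epoch $j'$. The labeling $\chi$ remained after $g'$ was processed, so by induction
\[
g'(D_\chi)\ge\phi_{g'}(\bm u[U'],a'[U'])\ge g'(D_{\bm u}).
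\]
Monotonicity now gives $g(D_{\bm u})\le g(D_\chi)\le\phi_g(\bm u[U],a)$.
\end{proof}

\head{Proof of Theorem~\ref{thm:lowagg}.} Suppose that $\alpha\log^km$ is below a sufficiently small constant times $p^{-1/\psi_c}$. For large $c$, Lemma~\ref{lem:typical} shows that $\bm z$ is typical with probability at least $3/4$.

If $g^*(D_{\bm u})\le0$ for all typical $\bm u$, the algorithm errs on at least $3/4$ of the positive inputs. Otherwise, (iii) and Lemma~\ref{lem:transfer} show that the threshold of $g^*$ for the empty pattern is positive. Then $g^*(D_\chi)>0$ for every labeling that was never removed, and the algorithm errs on a $1-O(1/m)$ fraction of the negative inputs.

So, for every choice of random bits, the failure probabilities on a random positive input and on a random negative input add up to at least $3/4$. This is also true for choices that exceed the load $L$, since they fail on all inputs. The hypothesis bounds the expectation of this sum by $2/3$, a contradiction. \qed

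\section{Concluding Remarks}

For batches with $p^2\le\Delta\le m^{1-\epsilon}$ and a database larger than a fixed power of $p$, we have determined the load of maintaining every join up to polylogarithmic factors. Its exponent is the one-round exponent $\psi$. For aggregates the exponent is $\psi_c$, with optimality proved among monotone algorithms. We close with two remarks.

\begin{itemize}
\item The bounds for join maintenance extend to joins in which some relations are negated, provided that every attribute occurs in a non-negated relation. In the algorithm, the owner of a tuple knows whether each of its projections is present or absent. In the lower bound, store the complement within $T_e$ in each negated relation. Consequently, maintaining the \emph{induced} occurrences of any $k$-vertex pattern without isolated vertices has exponent $k-1$, the same as the clique.

\item We do not know whether Theorem~\ref{thm:lowagg} holds without monotonicity. The optimal load also remains open outside our range of parameters. In particular, for binary joins the exponent must move from $\psi$ to $\rho$ as $\Delta$ approaches $m$, and we have not determined how.
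\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{acdko26} M. Abo-Khamis, E. Chmielewski, A. Draghici, A. Kara, and D. Olteanu. Maintaining queries under updates using heavy-light partitioning of the input relations. arXiv:2605.08397, 2026.
\bibitem{au11} F. N. Afrati and J. D. Ullman. Optimizing multiway joins in a map-reduce environment. \emph{IEEE TKDE}, 23(9), 2011.
\bibitem{amsj18} K. Ammar, F. McSherry, S. Salihoglu, and M. Joglekar. Distributed evaluation of subgraph queries using worst-case optimal low-memory dataflows. \emph{PVLDB}, 11(6), 2018.
\bibitem{bks17} P. Beame, P. Koutris, and D. Suciu. Communication steps for parallel query processing. \emph{JACM}, 64(6), 2017.
\bibitem{bs80} J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. \emph{J. Algorithms}, 1(4), 1980.
\bibitem{bks17b} C. Berkholz, J. Keppeler, and N. Schweikardt. Answering conjunctive queries under updates. In \emph{PODS}, 2017.
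\bibitem{eevk14} M. Elseidy, A. Elguindy, A. Vitorovic, and C. Koch. Scalable and adaptive online joins. \emph{PVLDB}, 7(6), 2014.
\bibitem{f92} H. Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.}, 20(4), 1992.
\bibitem{fs89} M. Fredman and M. Saks. The cell probe complexity of dynamic data structures. In \emph{STOC}, 1989.
\bibitem{ffk26} S. Frisk, A. Fan, and P. Koutris. $\kappa$-Join: Combining vertex covers for parallel joins. arXiv:2603.10177, 2026.
\bibitem{ggks18} A. Garg, M. G\"o\"os, P. Kamath, and D. Sokolov. Monotone circuit lower bounds from resolution. In \emph{STOC}, 2018.
\bibitem{gll22} T. Gur, N. Lifshitz, and S. Liu. Hypercontractivity on high dimensional expanders. In \emph{STOC}, 2022.
\bibitem{hc99} A. Haken and S. A. Cook. An exponential lower bound for the size of monotone real circuits. \emph{JCSS}, 58(2), 1999.
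\bibitem{h21} X. Hu. Cover or pack: New upper and lower bounds for massively parallel joins. In \emph{PODS}, 2021.
\bibitem{hy20} X. Hu and K. Yi. Parallel algorithms for sparse matrix multiplication and join-aggregate queries. In \emph{PODS}, 2020.
\bibitem{knnoz19} A. Kara, H. Q. Ngo, M. Nikolic, D. Olteanu, and H. Zhang. Counting triangles under updates in worst-case optimal time. In \emph{ICDT}, 2019.
\bibitem{kst22} B. Ketsman, D. Suciu, and Y. Tao. A near-optimal parallel algorithm for joining binary relations. \emph{LMCS}, 18(2), 2022.
\bibitem{kbs16} P. Koutris, P. Beame, and D. Suciu. Worst-case optimal algorithms for parallel query processing. In \emph{ICDT}, 2016.
\bibitem{ndk16} M. Nikolic, M. Dashti, and C. Koch. How to win a hot dog eating contest: Distributed incremental view maintenance with batch updates. In \emph{SIGMOD}, 2016.
\bibitem{ol81} M. H. Overmars and J. van Leeuwen. Worst-case optimal insertion and deletion methods for decomposable searching problems. \emph{IPL}, 12(4), 1981.
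\bibitem{qpy19} Y. Qiu, S. Papadias, and K. Yi. Streaming HyperCube: A massively parallel stream join algorithm. In \emph{EDBT}, 2019.
\bibitem{r85} A. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. \emph{Dokl. Akad. Nauk SSSR}, 281(4), 1985.
\bibitem{t68} G. S. Tseitin. On the complexity of derivation in propositional calculus. In \emph{Studies in Constructive Mathematics and Mathematical Logic, Part II}, 1968.
\bibitem{w75} H. S. Witsenhausen. On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.}, 28(1), 1975.
\end{thebibliography}

\end{document}
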